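\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\qed{\hfill$\square$\medskip}
\def\O{\mathcal{O}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Ct{\widetilde C}
\def\Mt{\widetilde M}
\def\Bt{\widetilde B}
\def\At{\widetilde A}
\def\Afl{\hat A_{\rm fl}}
\def\EH{E_{\rm HMT}}

\title{A short stability proof for the generalized Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Nystr\"om method approximates a matrix $A$ by the rank-$r$ product
$AX(Y^T\!AX)^\dagger Y^T\!A$, where $X,Y$ are random sketches.
Nakatsukasa (2020) showed that it is numerically stable once the singular values of
$Y^T\!AX$ at roundoff level are discarded.
We give a short proof of this theorem, based on the observation that the product is
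well conditioned even when its middle factor is not.
The proof also shows that
(i) the computed approximant is within roundoff of the exact, untruncated one with high
probability, and
(ii) the factor $\sqrt r$ in the original error bound can be removed.
\end{abstract}

\section{Introduction}
Sketching is now a standard way to find a low-rank approximation to a large matrix
$A\in\R^{m\times n}$. The range finder of Halko, Martinsson and Tropp~\cite{hmt} (HMT)
draws a random $X\in\R^{n\times r}$, computes an orthonormal basis $Q$ for the range of
$AX$, and commits the error $\EH=(I-QQ^T)A$.
The generalized Nystr\"om (GN) method~\cite{cw,nak} never forms $Q$. It draws a second
sketch $Y\in\R^{m\times(r+\ell)}$ and returns
\begin{equation}\label{eq:gn}
\hat A_r=CM^\dagger B,\qquad C=AX,\quad M=Y^T\!AX,\quad B=Y^T\!A .
\end{equation}
In exact arithmetic the two methods have comparable accuracy~\cite{tyuc}.
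In floating-point arithmetic \eqref{eq:gn} looks dangerous, because the core matrix $M$
inherits the decaying singular values of $A$. Nakatsukasa~\cite[Thm.~4.1]{nak} showed that
the computed result is accurate nonetheless, provided that the tiny singular values of $M$
are discarded. His proof regards each computed row as the output of a modified method, and
analyzes the accuracy of that method afresh. This raises two questions:
\begin{itemize}
\item Can stability be deduced from the exact-arithmetic bound, with no second accuracy
analysis?
\item The second analysis loses a factor $\sqrt r$. Can it be removed, as a heuristic
in~\cite[\S4.1]{nak} suggests?
\end{itemize}
The answer to both is yes, for the same reason. When the three factors in \eqref{eq:gn} are
perturbed, the large number $1/\sigma_r(M)$ only ever multiplies the small number
$\sigma_r(A)$, and the two cancel.

\emph{Notation}.
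$\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\sigma_j(T)$ the $j$th
largest singular value of $T$, and $[T]_i$ its $i$th row. The columns of $V_j$ are the $j$
leading right singular vectors of $A$.
We take $2\le r\le n$, $\ell\ge1$ and $r+\ell\le m$. As in~\cite[\S4]{nak}, $\|A\|=1$ and
$X,Y$ are independent standard Gaussian matrices; null events are ignored.
The unit roundoff $u$ satisfies $\max(m,n)u\le1/2$.

Following~\cite{nak}, we do not track polynomial factors in roundoff terms.
We write $a\lesssim b$ if $a\le pb$ for a fixed polynomial $p$ in $m,n,\|X\|,\|Y\|$, and
$a=\O(b)$ if $p$ involves only $m,n$. The symbol $\epsilon_*$ denotes a quantity bounded by
$u$ times a polynomial in $m,n$ and in norms of Gaussian matrices and their pseudoinverses.
None of these polynomials depends on $A$ or $u$.

\section{The generalized Nystr\"om method}
Let $T_\epsilon$ be the matrix obtained from $T$ by setting the singular values
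$\le\epsilon$ to zero, so that
\begin{equation}\label{eq:trunc}
\|T-T_\epsilon\|\le\epsilon,\qquad \|T_\epsilon^\dagger\|\le1/\epsilon .
\end{equation}
\emph{Stabilized} GN takes $\epsilon$ at roundoff level, $u\lesssim\epsilon\lesssim u$.
It forms $C,M,B$, computes each row of $CM_\epsilon^\dagger$ with a backward stable solver
(see Section~\ref{sec:model}), and multiplies the result by $B$.
We denote the floating-point output by $\Afl$, and call the exact formula \eqref{eq:gn}
\emph{plain} GN.

\subsection{The stability theorem}
In~\cite{nak} the HMT error is measured by the norm of
\[
E_{\hat r}=A-AX(V_{\hat r}^TX)^\dagger V_{\hat r}^T,\qquad \hat r\le r-2 .
\]
This is the quantity written $\|\EH\|$ in equation~(9) of that paper and in the proofs of
its Theorems~3.3 and~4.1. We keep the two symbols apart, and treat $\EH$ itself in
Theorem~\ref{thm:fwd} and Section~\ref{sec:rem}. The result to be proved is the following.

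\begin{theorem}[{\cite[Thm.~4.1]{nak}}]\label{thm:main}
There are matrices $\At_i$ with $\|\At_i-A\|=\epsilon_*$ such that for every $i$
\begin{equation}\label{eq:rows}
\|[\Afl-A]_i\|=\|[AX(Y^T\!\At_iX)_\epsilon^\dagger Y^T\!A-A]_i\|+\epsilon_* .
\end{equation}
If moreover $\epsilon\ge\|Y^T(A-\At_i)X\|$ for all $i$, then
\begin{equation}\label{eq:main}
\E\|\Afl-A\|_F\le\left(\frac{4e\sqrt r(r+\ell)}{\ell}+1\right)\E\|E_{\hat r}\|_F+\O(u).
\end{equation}
\end{theorem}
We shall see that one may take $\At_i=A$, that the extra condition on $\epsilon$ is not
needed, and that $4e\sqrt r$ can be replaced by $2$.

\subsection{Related studies}
The original proof studies the approximate projector
$AX(Y^T\!\At X)_\epsilon^\dagger Y^T$ through three lemmas, and derives an accuracy theorem
for it~\cite[Lemmas~3.1--3.3, Thm.~3.3]{nak}. It then reopens the proof of that theorem,
because every row has its own $\At$. Constants must be tracked throughout, since they
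multiply the approximation error. The later analyses of multilinear
Nystr\"om~\cite{br}, CUR~\cite{pn} and classical Nystr\"om~\cite{bnp} are also built on
such projectors.

We compare $\Afl$ directly with $\hat A_r$. The accuracy theorem for the stabilized method
then disappears. So does the row-by-row accounting, because a crude factor $\sqrt m$ now
falls on the roundoff term. Carson and Dau\v{z}ickait\.e~\cite{cd} make a comparison of this
kind for positive semidefinite Nystr\"om, but their bound grows roughly like
$\sigma_1(A)/\sigma_r(A)$. Hamm and Huang~\cite{hh} study perturbations of CUR
decompositions of low-rank matrices.

Several of our ingredients are known, and we reprove them.
Theorem~\ref{thm:exact} is the argument of Tropp, Yurtsever, Udell and
Cevher~\cite[Thm.~4.3]{tyuc}, written for first moments so as to include $\ell=1$.
In Lemma~\ref{lem:pert}, the splitting \eqref{eq:D} is modeled on Wedin's perturbation
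theory~\cite{wedin}, the matrix $W$ is a standard device~\cite{hmt,nak}, and the bounds on
$\|D\|$ and $\|DM\|$ correspond to \cite[Lemmas~3.2, 3.3]{nak} and
\cite[Lemmas~3.6, 3.7]{pn}. The first step of Lemma~\ref{lem:sig} has an analogue
in~\cite[\S2.2]{cd}. What appears to be new is the use of a third bound, on
$\sigma_r(M)\|D\|$, which produces the cancellation.

\section{Approximation accuracy}
This section is in exact arithmetic.

\subsection{Key facts}
Put $G=Y^TQ$ and $H=V_r^TX$, and let $\gamma$ be the distance from the last row of $H$ to
the span of its other rows. Roundoff will be controlled by the three numbers
\[
g=1+\|G^\dagger\|,\qquad w=1+\|(V_{r-1}^TX)^\dagger\|,\qquad \nu=1+1/\gamma .
\]
\begin{itemize}
\item \emph{Independence.} Given $X$, the matrix $G$ is Gaussian of size
$(r+\ell)\times\min(r,\operatorname{rank}A)$. Given $V_{r-1}^TX$, the distance $\gamma$ has
the $\chi_1$ distribution. Hence $G$ is independent of $X$, and $g,w,\nu$ are independent.

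\item \emph{Moments.} Let $\Gamma$ be $a\times b$ Gaussian with $a>b$. The norm of row $j$
of $\Gamma^\dagger$ is the reciprocal of the distance from column $j$ of $\Gamma$ to the
span of the other columns, so it is distributed as $1/\chi_{a-b+1}$.
Recall that $\E\chi_k^{-q}$ is finite for $0<q<k$ and decreases with $k$, and that
$\E\chi_2^{-1}=\sqrt{\pi/2}$ and $\E\chi_k^{-2}=1/(k-2)$. Summing over the rows gives
\begin{equation}\label{eq:gauss}
(\E\|\Gamma^\dagger\|_F^q)^{1/q}\le b\,(\E\chi_2^{-q})^{1/q}\quad(1\le q<2),\qquad
\E\|\Gamma^\dagger\|_F^2=\frac{b}{a-b-1}\quad(a\ge b+2).
\end{equation}
Thus $\E g^q$ and $\E w^q$ are $\O(1)$ for fixed $q<2$, and $\E\nu^q=\O(1)$ for fixed $q<1$.
Every fixed moment of $\|X\|$ and $\|Y\|$ is $\O(1)$, as one sees by summing over the
entries.

\item \emph{The left factor.} In $M=G(Q^TC)$ the first factor has full column rank and the
second has full row rank. Hence $M^\dagger=(Q^TC)^\dagger G^\dagger$, and
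\begin{equation}\label{eq:Z}
Z:=CM^\dagger=QG^\dagger,\qquad ZM=C,\qquad ZB=\hat A_r,\qquad \|Z\|\le g .
\end{equation}
\end{itemize}

\subsection{Plain generalized Nystr\"om}
\begin{theorem}\label{thm:exact}
Let $\mu=\sqrt{1+r/(\ell-1)}$ if $\ell\ge2$, and $\mu=1+r\sqrt{\pi/2}$ if $\ell=1$. Then
\[
\E\|A-\hat A_r\|_F\le\mu\,\E\|\EH\|_F .
\]
\end{theorem}
{\sc proof.}
Since $I-QG^\dagger Y^T$ annihilates $Q$, we have $A-\hat A_r=\EH-QG^\dagger Y^T\EH$.
As $Q^T\EH=0$, the two terms are orthogonal, and $Y^T\EH$ is independent of $G$ given $X$.
Therefore
\[
\E\big[\,\|A-\hat A_r\|_F^2\mid X,G\,\big]=(1+\|G^\dagger\|_F^2)\,\|\EH\|_F^2 .
\]
Take square roots and use Jensen's inequality. The two factors on the right are independent,
and $\E(1+\|G^\dagger\|_F^2)^{1/2}\le\mu$ by \eqref{eq:gauss}.
\qed

\section{Numerical stability of generalized Nystr\"om}

\subsection{Roundoff errors}\label{sec:model}
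Call a product $\Ct\Mt^\dagger\Bt$ \emph{admissible} if
\[
\|\Ct-C\|+\|\Mt-M\|+\|\Bt-B\|\lesssim u,\qquad \|\Mt^\dagger\|\lesssim1/u .
\]
The ranks of $M$ and $\Mt$ may differ. We use only one property of the computation:
\begin{equation}\label{eq:model}
\text{for each $i$, $[\Afl]_i$ is the $i$th row of an admissible product.}
\end{equation}
To verify it, recall that $fl(s^TT)=s^T(T+\delta T)$ with $|\delta T|\le2ku|T|$ entrywise
when $s\in\R^k$ and $ku\le1/2$~\cite[\S3.5]{higham}. So $C,M,B$ are formed with errors
$\lesssim u$. A backward stable solver returns the exact answer for nearby data, that is,
the row
\begin{equation}\label{eq:solver}
\hat s_i^T=([C]_i+f_i^T)(M+\Delta_i)_\epsilon^\dagger,\qquad
\|f_i\|+\|\Delta_i\|\lesssim u .
\end{equation}
The final multiplication returns $\hat s_i^T\Bt$ with $\|\Bt-B\|\lesssim u$.
By \eqref{eq:trunc}, property \eqref{eq:model} holds with $\Mt=(M+\Delta_i)_\epsilon$.
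The errors may depend on $i$, $X$ and $Y$ in any way.

Property \eqref{eq:model} also covers the two-stage solver described in~\cite{nak}. That
solver finds the retained right singular vectors $U$ of a matrix $M'$ with
$\|M'-M\|\lesssim u$, and then solves the numerically full-rank system $s^T(M'U)=[C]_iU$
with backward errors $\|f\|+\|\Delta\|\lesssim u$. Its output is
\[
([C]_iU+f^T)(M'U+\Delta)^\dagger=([C]_i+f^TU^T)\Mt^\dagger,\qquad
\Mt=(M'U+\Delta)U^T=M'_\epsilon+\Delta U^T ,
\]
and numerical full rank is the condition $\|(M'U+\Delta)^\dagger\|\lesssim1/u$.

\subsection{Lemmas}
Both lemmas are deterministic. The first shows where $1/\sigma_r(M)$ enters.

\begin{lemma}\label{lem:pert}
Every admissible product satisfies
\[
\|\Ct\Mt^\dagger\Bt-\hat A_r\|\lesssim ugw\left(1+\frac{\sigma_r(A)}{u+\sigma_r(M)}\right).
\]
\end{lemma}
{\sc proof.}
Let $P$ be the orthogonal projector $I-\Mt\Mt^\dagger$. The error in the left factor is
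\begin{equation}\label{eq:D}
D:=\Ct\Mt^\dagger-Z=(\Ct-Z\Mt)\Mt^\dagger-ZP ,
\end{equation}
and $\|\Ct-Z\Mt\|\lesssim ug$ because $C=ZM$. Writing $M=\Mt+(M-\Mt)$ shows that
\[
\|\Mt^\dagger M\|\lesssim1,\qquad\|M\Mt^\dagger\|\lesssim1,\qquad\|PM\|\lesssim u .
\]
So \eqref{eq:D} gives $\|D\|\lesssim g$ and $\|DM\|\lesssim ug$.
It also gives $\sigma_r(M)\|D\|\lesssim ug$: for the first term use
$\sigma_r(M)\|\Mt^\dagger\|\le\|M\Mt^\dagger\|$, and for the second use
$ZP=Z(MM^\dagger)^TP=Z(M^\dagger)^T(PM)^T$ with $\sigma_r(M)\|M^\dagger\|\le1$. In summary,
\begin{equation}\label{eq:Dbounds}
\|DM\|\lesssim ug,\qquad \|D\|\lesssim\frac{ug}{u+\sigma_r(M)} .
\end{equation}
Now let $V=V_{r-1}$ and $W=(V^TX)^\dagger V^T$, so that $\|W\|\le w$ and $V^T(I-XW)=0$. Then
\[
\|B-MW\|=\|Y^T\!A(I-VV^T)(I-XW)\|\lesssim w\,\sigma_r(A).
\]
The claim follows by applying \eqref{eq:Dbounds} to the three terms of
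\[
\Ct\Mt^\dagger\Bt-ZB=(DM)W+D(B-MW)+(Z+D)(\Bt-B).
\]
\qed

The second lemma supplies the cancellation.

\begin{lemma}\label{lem:sig}
$\sigma_r(A)\lesssim gw\nu\,\sigma_r(M)$.
\end{lemma}
{\sc proof.}
For every $x\in\R^r$ we have $g\|Mx\|\ge\|ZMx\|=\|AXx\|\ge\sigma_r(A)\|Hx\|$, so it suffices
to show that $\|H^{-1}\|\lesssim w\nu$. The triangular factor in the LQ factorization of
$H$, and its inverse, are
\[
\begin{bmatrix}L&0\\h^T&\gamma\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}L^{-1}&0\\-h^TL^{-1}/\gamma&1/\gamma\end{bmatrix}.
\]
Here $\|L^{-1}\|=\|(V_{r-1}^TX)^\dagger\|\le w$ and $\|h\|\le\|X\|$, which gives the bound.
\qed

\subsection{Stability of stabilized GN}
\begin{theorem}\label{thm:fwd}
Assume \eqref{eq:model} and fix $0<\alpha<1$. Then, with $\mu$ as in
Theorem~\ref{thm:exact},
\begin{align}
\|\Afl-\hat A_r\|_F&\lesssim u\,(gw)^2\nu,\label{eq:f1}\\
\E\|\Afl-\hat A_r\|_F&=\O\big(u+u^\alpha\sigma_r(A)^{1-\alpha}\big),\label{eq:f2}\\
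\E\|\Afl-A\|_F&\le\mu\,\E\|\EH\|_F+\sigma_r(A)+\O(u).\label{eq:f3}
\end{align}
\end{theorem}
{\sc proof.}
By \eqref{eq:model}, the bound of Lemma~\ref{lem:pert} holds for each row of
$\Afl-\hat A_r$, and hence, at the cost of a factor $\sqrt m$, for its Frobenius norm.
The fraction in that bound is $\lesssim gw\nu$ by Lemma~\ref{lem:sig}. This proves
\eqref{eq:f1}.

The fraction is also at most $\sigma_r(A)/u$. The geometric mean of the two estimates, with
weights $\alpha$ and $1-\alpha$, gives
\[
\|\Afl-\hat A_r\|_F\lesssim\big(u+u^\alpha\sigma_r(A)^{1-\alpha}\big)K,\qquad
K=(gw)^{1+\alpha}\nu^\alpha .
\]
Choose $q>1$ with $q(1+\alpha)<2$, so that $q\alpha<1$. Then $\E K^q=\O(1)$ by
independence. The hidden polynomial in $\|X\|,\|Y\|$ has all its moments $\O(1)$, so
H\"older's inequality proves \eqref{eq:f2}.

For \eqref{eq:f3}, take $\alpha=1/2$, use $c\sqrt{u\sigma_r(A)}\le\sigma_r(A)+c^2u/4$, and
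add the bound of Theorem~\ref{thm:exact}.
\qed

\noindent{\sc proof of Theorem~\ref{thm:main}.}
Take $\At_i=A$, or any matrices with $\|\At_i-A\|\lesssim u$. The product
$C(Y^T\!\At_iX)_\epsilon^\dagger B$ is admissible by \eqref{eq:trunc}. By the two lemmas and
\eqref{eq:f1}, both this product and $\Afl$ are at distance $\lesssim u(gw)^2\nu$ from
$\hat A_r$. This proves \eqref{eq:rows}.

Next, $E_{\hat r}$ is the error of an approximant that has its columns in the range of $AX$
and has rank less than $r$. Hence $\|E_{\hat r}\|_F\ge\|\EH\|_F$ and
$\|E_{\hat r}\|_F\ge\sigma_r(A)$. Since $\mu\le2(r+\ell)/\ell$ for all $\ell\ge1$,
\eqref{eq:f3} yields
\[
\E\|\Afl-A\|_F\le\left(\frac{2(r+\ell)}{\ell}+1\right)\E\|E_{\hat r}\|_F+\O(u),
\]
which implies \eqref{eq:main}.
\qed

For the choice $\ell=r/2$ recommended in~\cite{nak}, the constant in \eqref{eq:main} is
$12e\sqrt r+1$, whereas $\mu+1$ tends to $\sqrt3+1$ as $r$ grows.
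The proof works equally with columns in place of rows, so it also covers the order of
evaluation $C(M_\epsilon^\dagger B)$.
We have not tried to optimize the polynomials that multiply $u$.

\subsection{The remainder terms}\label{sec:rem}
We close with two comments on the heavy-tailed factor $\nu$. Neither is used above.

\emph{The error $\EH$ in place of $E_{\hat r}$.}
By \eqref{eq:f1} we have $\|\Afl-A\|_F\le\|A-\hat A_r\|_F+\epsilon_*$, and the first term has
mean at most $\mu\,\E\|\EH\|_F$. So \eqref{eq:main} holds with $\EH$ if the remainder is read
as a random $\epsilon_*$, as in~\cite{nak}. By \eqref{eq:f2} it also holds with the
deterministic remainder $\O(u^\alpha)$, for every $\alpha<1$.
The hypotheses of Theorem~\ref{thm:main} do not give $\alpha=1$, as the following example
shows.

Let $A=\operatorname{diag}(I_r,0)$, with $Q$ and $V_r$ the first $r$ coordinate vectors.
Then $\EH=0$ and $M=GH$. Let $H=U_0\Sigma V_0^T$ be an SVD, and put $\epsilon=u$ and
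$\tau=u/\|G\|$. Suppose the only error is $\Delta_i=\tau GU_0V_0^T$ for all $i$, which has
norm $\epsilon$. If a singular value is discarded, then $\Afl$ has rank less than $r$ and
$\|\Afl-A\|\ge1$. Otherwise $\Afl=\operatorname{diag}(U_0\Sigma(\Sigma+\tau I)^{-1}U_0^T,0)$.
Since $\sigma_r(H)\le\gamma$, in both cases
\[
\frac{\|\Afl-A\|}{u}\ge\frac1u\cdot\frac{\tau}{\tau+\gamma}=\frac1{u+\gamma\|G\|}.
\]
As $u\to0$ the mean of the right-hand side tends to infinity, by monotone convergence and
$\E\gamma^{-1}=\infty$.

\emph{Avoiding $\nu$ in \eqref{eq:rows}.}
The factor $\nu$ is the price of allowing $\At_i=A$. If $\At_i$ is fitted to the errors in
\eqref{eq:solver}, then only pseudoinverses of rectangular Gaussian matrices appear, as
in~\cite{nak}. Zero rows of $A$ are reproduced exactly, so let $[A]_i\ne0$ and
$\eta=\|f_i\|/\|[C]_i\|$. The errors in the right-hand side satisfy
$\|f_i\|\lesssim u\|[A]_i\|$, and $\|[C]_i\|/\|[A]_i\|$ is a $\chi_r$ variable, so
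$\eta\lesssim u/\chi_r$.
If $\eta\le1/2$, write $[C]_i+f_i^T=t[C]_iJ^T$, where $|t-1|\le\eta$ and $J$ is a plane
rotation with $\|J-I\|\le2\eta$. Set
\[
\At_i=A+(Y^T)^\dagger\big((M+\Delta_i)J-M\big)X^\dagger .
\]
Then $\|\At_i-A\|\lesssim(u+\eta)\|X^\dagger\|\|Y^\dagger\|$ and
$[C]_i(Y^T\!\At_iX)_\epsilon^\dagger=\hat s_i^T/t$. Since $\hat s_i^T$ is a row of $Z+D$,
the remainder in \eqref{eq:rows} is at most $\|\hat s_i^T(\Bt-B/t)\|\lesssim(u+\eta)g$.
If $\eta>1/2$, the same bound holds with $\At_i=A$, because both norms in \eqref{eq:rows} are
$\lesssim g$.

\end{document}
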